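# Decentralized Contextual Bandits with Unknown Shared Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits on a network of $N$ nodes whose parameters agree on $d_c$ features and differ on the other $d_s$. Existing algorithms for this model are told which features are shared. We prove that this information is worth at most logarithmic factors in the minimax regret. Our first algorithm knows neither the split nor $d_s$. It has regret $\tilde O(d_c\sqrt{NT}+Nd_s\sqrt T+Nd_c)$ on every fixed sequence of action sets, with no diversity condition, and this matches a lower bound for learners that know the split. A second algorithm attains the smaller optimal rate for a fixed number of arms and long horizons. For an unknown $r$-dimensional subspace of $\mathbb R^d$, our method closes the $\sqrt{d/r}$ gap in multi-task representation learning when there are many tasks. Finally, we prove that the first guarantee is impossible if the action sets may react to past rewards.

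## 1. Introduction

A platform that sets prices in many cities can expect some drivers of demand to act the same way everywhere and others to vary by city. Deng and Jia (2025) model this as a network of linear contextual bandits with shared and node-specific parameters. They aim for regret of order $\sqrt N$ on the shared part, and for a network that learns from data how much to share.

Their model supplies one important input in advance: the list of shared features. A platform rarely has this list, and both kinds of mistake are expensive. Pooling a feature that varies across cities causes regret linear in $T$. Treating a shared feature as local multiplies its cost by $\sqrt N$.

It is not clear that the list can be learned cheaply. If all features are shared, the optimal regret leaves each node an exploration budget of only $\sqrt{T/N}$ per feature, too little for it to estimate its own deviation. Deviations may also cancel across nodes, so averages need not reveal them. For a single agent, adapting to an unknown dimension at no cost is known to be impossible.

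We show that a network can do it. Squared deviations do not cancel, and a sum of $N$ squared noise terms fluctuates only by $\sqrt N$. This gain is exactly enough for the budget above to expose every deviation that matters.

### 1.1 Related Work

**Known Shared Features.** Li and Wang (2022) and Deng and Jia (2025) assume a known split and a lower bound on the eigenvalues of context covariances. Das and Sinha (2024) use a similar condition for shared and arm-specific parameters. Do et al. (2023) and Huang et al. (2025) instead measure heterogeneity by its magnitude.

**Unknown Shared Structure.** Xu and Bastani (2021) and Huang et al. (2023) allow sparse deviations with unknown supports, under diverse stochastic contexts. The closest result for arbitrary action sets is that of Hu et al. (2021). For parameters in an unknown subspace of known dimension $r$, they obtain $\tilde O(N\sqrt{drT}+d\sqrt{rNT})$. The known lower bound is $\Omega(Nr\sqrt T+d\sqrt{rNT})$ (Yang et al. 2021). Yang et al. (2022) attain it for a fixed ball of actions.

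**Model Selection and Techniques.** Marinov and Zimmert (2021) and Zhu and Nowak (2022) prove limits on adaptation by a single agent. Foster et al. (2019) brought to bandit model selection the idea that an approximation error can be estimated faster than the model itself. Our test applies this idea with a statistic in the style of Mallows (1973) and Baraud (2002). We also use the elimination levels of Auer (2002) and Chu et al. (2011), weighted majority (Littlestone and Warmuth 1994), and tempered posteriors (Zhang 2006).

### 1.2 Our Contributions

- **NetSplit** attains the minimax regret of the known-split problem, up to logarithmic factors, for all splits at once (Theorem 1 and Proposition 1). It improves the leading term of Hu et al. by $\sqrt{d/d_s}$ and does not need $d_s$.
- For an unknown $r$-dimensional subspace, NetSplit has the optimal regret $\tilde O(Nr\sqrt T)$ once $N\ge d^3/r^2$ and $T\ge d^2$ (Corollary 1).
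- **NetSplit-K** has regret $\tilde O(\sqrt{Kd_cNT}+N\sqrt{Kd_sT})$ with $K$ actions per round and long horizons (Theorem 2). This is optimal for fixed $K$.
- If action sets may react to rewards, one unknown local feature forces regret $\Omega(N^{5/6}\sqrt{dT})$ (Theorem 3).

These are statistical results. Both algorithms enumerate candidate splits, and we make no claim of computational efficiency.

### 1.3 Structure of the Paper

Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the guarantees. Section 5 concludes. Full proofs are in Appendices A–D.

## 2. Problem Formulation

There are $N$ nodes and $T$ synchronous rounds. In round $t$, node $i$ sees a nonempty compact set $\mathcal A_{i,t}\subset\mathbb R^d$, picks $x_{i,t}\in\mathcal A_{i,t}$, and receives
$$r_{i,t}=x_{i,t}^\top\theta_i+\eta_{i,t}.$$
The noises are independent $\mathcal N(0,1)$ variables. The vectors $\theta_i$ agree outside an unknown set of $d_s$ coordinates, and $d_c=d-d_s$. The nodes know only $N$, $T$ and $d$.

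**Definition 1 (Cumulative Regret).**
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_{x\in\mathcal A_{i,t}}x^\top\theta_i-x_{i,t}^\top\theta_i\Big).$$

**Assumption 1 (Boundedness).** We have $\|\theta_i\|\le\sqrt d$, and every $x\in\mathcal A_{i,t}$ satisfies $\|x\|\le1$ and $|x^\top\theta_i|\le1$.

**Assumption 2 (Exogenous contexts).** The sets $\mathcal A_{i,t}$ are arbitrary, but fixed before play begins.

Random sets that are independent of the noise and of the algorithm's randomness are covered by conditioning.

**Remark 1.** The $K$-armed model of Deng and Jia, with unit noise, is the case $\mathcal A_{i,t}=\{e_a\otimes\mathbf x_{i,t}:a\in[K]\}$, where $\mathbf x_{i,t}$ is the context. All dimensions are then multiplied by $K$. As in their work, the network is fully connected and has no server. Each node broadcasts at most one action and one reward per round, with a label saying how they were collected.

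We write $\|v\|_M^2=v^\top Mv$, $L=\log(8NdT)$ and $\alpha=1/(Nd)$. The letter $C$ denotes absolute constants.

## 3. Online Algorithms

### 3.1 Benchmark Algorithms

Running LinUCB separately at each node gives regret $\tilde O(Nd\sqrt T)$ (Abbasi-Yadkori et al. 2011). Our target is the opposite extreme: the best centralized algorithm that is told the split.

### 3.2 Elimination Levels and the Split Test

**Levels.** Both algorithms have levels $\ell=1,\dots,\Lambda$, where $\Lambda=\lceil\log_2(NT)\rceil$. Level $\ell$ has accuracy $\varepsilon_\ell=2^{-\ell}$. In each round, a node hands $A^1=\mathcal A_{i,t}$ to level 1. Level $\ell$ either *plays* an action of $A^\ell$ or *defers*. To defer, it forms a prediction $\hat f$ and hands on
$$A^{\ell+1}=\{x\in A^\ell:\hat f(x)\ge\max_{A^\ell}\hat f-\varepsilon_\ell\}.$$
If every level defers, any action of $A^{\Lambda+1}$ is played. A level uses only the data from its own plays. Everything below is maintained separately for each level, and we drop the index $\ell$.

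**Candidates.** Let $\mathcal K$ consist of $0$, $d$ and the powers of two below $d$. For $k\in\mathcal K$, let $\mathcal U_k$ be a finite nonempty family of $k$-dimensional subspaces with $\log|\mathcal U_k|\le hkL$, where $h\ge1$. We call the instance *realizable at $k^*$* if, for some $U^*\in\mathcal U_{k^*}$ and $c\in\mathbb R^d$, every $\theta_i$ is within distance $(2NT)^{-1/2}$ of $c+U^*$.

The main example is the *coordinate family*, in which $\mathcal U_k$ contains the spans of all sets of $k$ coordinates. It has $h=1$, and every instance is realizable at some $k^*\le2d_s$.

**Test.** Some plays of a level are called *probes*. Summing over the earlier probes of node $i$, put
$$V_i=\alpha I+\sum xx^\top,\qquad Y_i=V_i^{-1/2}\sum rx.$$
Let $Y=(Y_i)_i\in\mathbb R^{Nd}$, and let $\Xi$ be block diagonal with blocks $I-\alpha V_i^{-1}$. For a candidate $U$, let $P_U$ be the orthogonal projection onto
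$$\{(V_i^{1/2}(c+u_i))_i:\ c\in\mathbb R^d,\ u_1,\dots,u_N\in U\}.$$
Let $c_U$ be a value of $c$ in such a representation of $P_UY$. It is the fitted shared parameter. Define
$$D(U)=\|Y-P_UY\|^2+\operatorname{tr}(P_U\Xi),$$
$$\Gamma_k=(hk+4)L,\qquad \beta_k=2\sqrt{Nk\Gamma_k}+2d+7\Gamma_k.$$
The trace removes the expected gain from fitting noise.

**Definition 2.** A candidate $U\in\mathcal U_k$ is *accepted* if
$$D(U)-\beta_k\le D(U')+\beta_{k'}+6\quad\text{for all }k'\in\mathcal K,\ U'\in\mathcal U_{k'}.$$

### 3.3 NetSplit

Without context diversity, many candidates may be accepted, and the true split need not be identifiable. Each switch between candidates could force every node to explore afresh. NetSplit therefore averages over them.

The algorithm has a parameter $\kappa\ge1$. A level keeps a size $k$ and weights $\omega(U)$ on $\mathcal U_k$, with normalized version $w$. Besides probes, it makes *local pulls*. Summing over the earlier local pulls of node $i$, put $W_i=\alpha I+\sum xx^\top$ and $b_i=\sum rx$.

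**Confidence radius.** Define $Q_i(U)$ by $\|v\|^2_{Q_i(U)}=\min_{u\in U}\|v-u\|^2_{V_i}$, and set
$$H_i(U)=\kappa Q_i(U)+W_i,\qquad H_i=\sum_Uw(U)H_i(U).$$
The radius of an action $x$ is $\|x\|_{H_i^{-1}}$.

**Point estimate.** Each node shrinks its local data toward the affine spaces $c_U+U$:
$$\hat\theta_i=H_i^{-1}\Big(b_i+\kappa\sum_Uw(U)Q_i(U)c_U\Big).$$

**Algorithm 1: NetSplit, one level.** Set $\tau=\varepsilon/\sqrt T$, $k=0$ and $\omega\equiv1$. In each round:

1. If $k<d$, set $\omega(U)=0$ for every $U\in\mathcal U_k$ that is not accepted. If all weights vanish, move to the next $k\in\mathcal K$, reset $\omega\equiv1$, and repeat this step.
2. Each node that reaches this level, with set $A$, follows the first rule that applies.
   - (a) If $\max_{x\in A}\|x\|^2_{V_i^{-1}}>\kappa\tau$, play a maximizer as a probe.
   - (b) If $\max_{x\in A}\|x\|^2_{H_i^{-1}}>6\tau$, play a maximizer as a local pull.
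   - (c) Otherwise, defer with $\hat f(x)=x^\top\hat\theta_i$.
3. Say that a local pull $x$ at node $i$ *surprises* $U$ if $\|x\|^2_{H_i(U)^{-1}}>3\tau$. Multiply $\omega(U)$ by $e^{-1/N}$ for each local pull of this round that surprises $U$.

Matrices are updated at the end of the round, and ties are broken by a fixed rule.

### 3.4 NetSplit-K

Suppose that $|\mathcal A_{i,t}|\le K$ for a known $K$, and use the coordinate family. Let
$$\Theta_U=\{(c+u_i)_i:c\in\mathbb R^d,\ u_i\in U\}\subset\mathbb R^{Nd}.$$
The prior $\pi_k$ draws $U$ uniformly from $\mathcal U_k$, and then draws $\vartheta\in\Theta_U$ with density proportional to $e^{-\alpha\|\vartheta\|^2/4}$. Let $S(\vartheta)$ be the sum of $(r-x^\top\vartheta_i)^2$ over the stored probes of all nodes $i$.

**Algorithm 2: NetSplit-K, one level.** Set $k=0$. In each round:

1. If $k<d$ and no $U\in\mathcal U_k$ is accepted, move to the next $k\in\mathcal K$ and discard all probes.
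2. Using common randomness, draw $\tilde\theta$ from the law proportional to $e^{-S(\vartheta)/4}\pi_k(d\vartheta)$.
3. Each node that reaches this level independently probes a uniformly random action of its set with probability
$$q=\min\Big\{1,\ \varepsilon^{-1}\sqrt{K(d+Nk)/(NT)}\Big\}.$$
Otherwise it defers, with $\hat f(x)$ equal to $x^\top\tilde\theta_i$ clipped to $[-1,1]$.

In both algorithms, *phase $k$* of a level is the set of rounds played with size $k$.

## 4. Theoretical Performance Guarantee

### 4.1 Regret Analysis for Benchmarks

The following bounds come from standard single-agent arguments (Appendix D).

**Proposition 1 (Known split).** Let $T\ge d^2$. Every centralized algorithm that knows the split has worst-case regret
$$\Omega\big(d_c\sqrt{NT}+Nd_s\sqrt T+Nd_c\big).$$
With two actions per round, it has worst-case regret $\Omega(\sqrt{d_cNT}+N\sqrt{d_sT})$.

### 4.2 Regret Analysis for NetSplit

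Write $\mu^*=(V_i^{1/2}\theta_i)_i$ and $\beta^*=\beta_{k^*}$.

**Proposition 2 (Accuracy of the test).** Suppose the instance is realizable at $k^*$ and the probe actions are independent of their noises. With probability at least $1-7(d+1)Te^{-4L}$, the following hold in every round.

- (a) $U^*$ is accepted.
- (b) Every accepted $U\in\mathcal U_k$ with $k\le k^*$ satisfies $\sum_i\|\theta_i-c_U\|^2_{Q_i(U)}\le C\beta^*$.
- (c) Every such $U$ satisfies $\|Y-P_UY\|^2\le\|Y-\mu^*\|^2+C\beta^*$.

For the coordinate family, $\beta^*=\tilde O(d+d_s\sqrt N)$. The usual least-squares bound is $\tilde O(d+d_sN)$.

**Proposition 3 (Number of local pulls).** In phase $k$, a level of NetSplit makes at most $4NkL(h+2/\tau)$ local pulls over the whole network.

This bound holds however often the set of accepted candidates changes.

**Theorem 1 (Cumulative regret of NetSplit).** Under Assumptions 1 and 2, NetSplit with the coordinate family and $\kappa=\sqrt N$ satisfies
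$$R(T)\le CL^2\big(d_c\sqrt{NT}+Nd_s\sqrt T+Nd_c\big).$$
More generally, for any candidate family, any $\kappa\ge1$, and any instance realizable at $k^*$,
$$R(T)\le CL^2\Big[\frac{Nd\sqrt T}{\kappa}+\kappa\sqrt T\big(d+hk^*+k^*\sqrt{hN}\big)+Nk^*\sqrt T+N(d+hk^*)\Big].\tag{1}$$

*Proof sketch.* Up to logarithms and terms free of $T$, probes cost $Nd\sqrt T/\kappa$. By Proposition 2, undetected heterogeneity costs $\kappa\beta^*\sqrt T$. By Proposition 3, local pulls and their noise cost $Nk^*\sqrt T$. For coordinates, the single choice $\kappa=\sqrt N$ brings all three within the known-split rate for every $d_s$. Appendix B gives the full proof.

**Corollary 1 (Unknown subspace).** Let $N\ge d$, and suppose the $\theta_i$ lie in an unknown affine subspace of dimension $r\ge1$. With a suitable family and $\kappa$,
$$R(T)\le CL^2\big(Nr\sqrt T+(Nd)^{3/4}\sqrt{rT}+Ndr\big).$$
If $r$ is unknown, the same holds with $d^{3/2}\sqrt{NT}$ as the middle term. In both cases $R(T)=\tilde O(Nr\sqrt T)$ when $N\ge d^3/r^2$ and $T\ge d^2$.

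By Proposition 1, this last rate is optimal even when the subspace is known.

### 4.3 Regret Analysis for NetSplit-K

**Theorem 2 (Cumulative regret of NetSplit-K).** Under Assumptions 1 and 2, with at most $K$ actions per round,
$$R(T)\le CL^3\Big[\sqrt{Kd_cNT}+N\sqrt{Kd_sT}+N(d+Nd_s)\Big].$$

The last term is dominated once $T\ge N(d+Nd_s)$.

*Proof sketch.* While some candidate of size $k$ is accepted, Proposition 2(c) shows that it fits the probes almost as well as the true parameter. The tempered posterior then predicts well, even if $k<d_s$. Appendix C gives the full proof.

### 4.4 Comparisons and Insights

The table omits logarithmic factors and terms free of $T$.

| Algorithm | Must know | Action sets | Regret |
|---|---|---|---|
| Separate LinUCB | nothing | may react | $Nd\sqrt T$ |
| Deng and Jia, as stated | the split | fixed $K$, diversity constant $c$ | $\sqrt{d_cNT/c}+Nd_s\sqrt T$ |
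| Hu et al., for $d_s\ge1$ | $d_s$ | may react | $d\sqrt{d_sNT}+N\sqrt{dd_sT}$ |
| NetSplit | nothing | exogenous | $d_c\sqrt{NT}+Nd_s\sqrt T$ |
| NetSplit-K | $K$ | exogenous, fixed $K$ | $\sqrt{d_cNT}+N\sqrt{d_sT}$ |

It matters that the same features are local at every node. If each node had its own unknown deviating coordinate, the nodes could face independent $d$-armed bandits, with total regret $\Omega(N\sqrt{dT})$.

Assumption 2 is also necessary for Theorem 1.

**Theorem 3 (Reacting action sets).** Let $d\ge2$ and $T\ge d\lceil N^{1/3}\rceil$. Suppose $\mathcal A_{i,t}$ may depend on the past actions and rewards of node $i$. For every centralized algorithm, there is an instance with $d_s=1$ that satisfies Assumption 1 and has
$$R(T)\ge N^{5/6}\sqrt{dT}/100.$$

For $N=T=d^2$, this is of order $d^{19/6}$, whereas Theorem 1 gives $\tilde O(d^3)$.

*Proof sketch.* The environment occasionally withdraws a feature from a node. It chooses the withdrawal probability so that, whenever the feature survives, the evidence about its sign is exactly erased. Appendix D gives the full proof.

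## 5. Conclusion

With exogenous contexts, a network does not need to be told what its nodes share. The exploration that the shared parameter already costs is enough to detect the heterogeneity that matters.

Three questions remain open: whether a polynomial-time algorithm attains these rates, what the exact rate is for unknown subspaces when $d<N<d^3/r^2$, and whether Theorem 3 is tight.

## Appendix A. Supporting Results for the Levels and the Test

**Lemma 1.** Fix a node $i$ and a round, and suppose the action is played at level $m\le\Lambda+1$. For $\ell<m$, let $e_\ell=\max_{x\in A^\ell}|\hat f(x)-x^\top\theta_i|$ be the error of level $\ell$. The regret of this play is at most
$$4\varepsilon_m+4\sum_{\ell<m}e_\ell^2/\varepsilon_\ell.$$

*Proof.* For $m=1$, the regret is at most $2=4\varepsilon_1$. Let $m\ge2$, and let $f_\ell^*$ be the best mean reward in $A^\ell$.

If $2e_\ell\le\varepsilon_\ell$, a best action of $A^\ell$ survives. Otherwise the maximizer of $\hat f$ survives, and it loses at most $2e_\ell\le4e_\ell^2/\varepsilon_\ell$. In both cases $f^*_\ell-f^*_{\ell+1}\le4e_\ell^2/\varepsilon_\ell$.

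Every action of $A^m$ has mean at least $f^*_{m-1}-\varepsilon_{m-1}-2e_{m-1}$. Moreover, $\varepsilon_{m-1}+2e_{m-1}\le4\varepsilon_m+e_{m-1}^2/\varepsilon_{m-1}$. Adding the losses proves the lemma. ∎

**Independence.** Draw in advance a separate noise variable for each node, round, level and type of play. This leaves the law of the process unchanged. Let $\mathcal G_\ell$ be generated by all the randomness of levels $1,\dots,\ell-1$.

A level's behavior depends only on the sets handed to it and on its own randomness. By Assumption 2 and induction on $\ell$, the entire sequence of sets handed to level $\ell$ is $\mathcal G_\ell$-measurable. For NetSplit this has two consequences.

- **(I1)** The probe actions of level $\ell$ are $\mathcal G_\ell$-measurable, because rule (a) comes first and uses no rewards.
- **(I2)** Its weights, local-pull actions and matrices $H_i$ are determined by $\mathcal G_\ell$ and its probe noises. They are therefore independent of its local-pull noises, which affect only deeper levels.

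**Proof of Proposition 2.** Condition on the probe actions and fix a round. Then $Y=\mu+\zeta$, where
$$\mu_i=\mu_i^*-\alpha V_i^{-1/2}\theta_i,\qquad\zeta\sim\mathcal N(0,\Xi),\qquad\Xi\preceq I.$$
We have $\|\mu-\mu^*\|^2\le\alpha\sum_i\|\theta_i\|^2\le1$. Put $g_U=\|(I-P_U)\mu\|$. Since $V_i\preceq2TI$, realizability gives $\|(I-P_{U^*})\mu^*\|\le1$. Hence $g_{U^*}\le2$.

We use Lemma 1 of Laurent and Massart (2000) in the following form. If $P$ is an orthogonal projection of rank at most $n$, then $\|P\zeta\|^2$ deviates from $\operatorname{tr}(P\Xi)\le n$ by more than $2\sqrt{n\Gamma}+2\Gamma$ with probability at most $e^{-\Gamma}$ on each side.

Fix $U\in\mathcal U_k$, and let $P_U^0$ project onto $\prod_iV_i^{1/2}U$. Then $P_U$ has rank at most $Nk+d$, and $P_U-P_U^0$ is a projection of rank at most $d$. Except with probability $7e^{-\Gamma_k}$,
$$|\zeta^\top(I-P_U)\mu|\le g_U\sqrt{2\Gamma_k},\qquad|\zeta^\top(\mu-\mu^*)|\le\sqrt{2\Gamma_k},$$
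$$\big|\|P_U\zeta\|^2-\operatorname{tr}(P_U\Xi)\big|\le2\sqrt{(Nk+d)\Gamma_k}+2\Gamma_k,\qquad\|(P_U-P_U^0)\zeta\|^2\le\beta_k.$$
Since $|\mathcal U_k|e^{-\Gamma_k}\le e^{-4L}$, a union bound over rounds, sizes and candidates gives the stated probability. We work on this event.

Expanding the square gives
$$D(U)-\|\zeta\|^2-g_U^2=2\zeta^\top(I-P_U)\mu-\big(\|P_U\zeta\|^2-\operatorname{tr}(P_U\Xi)\big).$$
Using $2g_U\sqrt{2\Gamma_k}\le g_U^2/2+4\Gamma_k$, we obtain
$$\tfrac12g_U^2-\beta_k\le D(U)-\|\zeta\|^2\le\tfrac32g_U^2+\beta_k.\tag{2}$$
Thus $D(U^*)-\beta^*\le\|\zeta\|^2+6\le D(U')+\beta_{k'}+6$ for all $U'\in\mathcal U_{k'}$. This proves (a).

Now let $U\in\mathcal U_k$ be accepted, with $k\le k^*$. Comparing it with $U^*$ gives
$$D(U)\le\|\zeta\|^2+3\beta^*+12.\tag{3}$$
By (2), $g_U^2\le8\beta^*+24$. Write $\mu^*-P_UY=(\mu^*-\mu)+(I-P_U)\mu-P_U\zeta$. Then
$$\Big(\sum_i\|\theta_i-c_U\|^2_{Q_i(U)}\Big)^{1/2}=\|(I-P_U^0)(\mu^*-P_UY)\|\le1+g_U+\sqrt{\beta_k},$$
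which proves (b).

Finally, $\|Y-P_UY\|^2\le D(U)$ and $\|Y-\mu^*\|^2\ge\|\zeta\|^2-2\sqrt{2\Gamma_k}$. Together with (3), these prove (c). ∎

## Appendix B. Supporting Results for NetSplit

Fix a level, a node and a $k$-dimensional subspace $U$ with orthonormal basis matrix $B$. Drop the node index, and put $M=\kappa V$ and $F=M+W$. Then
$$H(U)=F-MB(B^\top MB)^{-1}B^\top M.\tag{4}$$
Rule (a) did not apply to any local pull $x$, and $V$ only grows. Hence, at the time of the pull and at all later times,
$$\|x\|^2_{F^{-1}}\le\|x\|^2_{M^{-1}}\le\tau.\tag{5}$$

**Lemma 2.** At most $2kL/\tau$ local pulls of this node surprise $U$.

*Proof.* If $k=0$, then $H(U)=F$, and (5) rules out surprises. For $k\ge1$, define
$$\Phi=\log\det\big(B^\top(M^{-1}+W^{-1})^{-1}B\big).$$
This is nondecreasing in both $M$ and $W$. The matrix inside has eigenvalues in $[\alpha/2,2T]$, so $\Phi$ increases by at most $kL$ in total.

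Compute the determinant of
$$\begin{pmatrix}F&MB\\B^\top M&B^\top MB\end{pmatrix}$$
by each of its two Schur complements. Since $M-MF^{-1}M=(M^{-1}+W^{-1})^{-1}$, this yields
$$\Phi=\log\det H(U)-\log\det F+\log\det(B^\top MB).$$
A local pull $x$ leaves $M$ unchanged and adds $xx^\top$ to both $H(U)$ and $F$. If it surprises $U$, then by (5) and $\tau\le1/2$ it increases $\Phi$ by
$$\log\frac{1+\|x\|^2_{H(U)^{-1}}}{1+\|x\|^2_{F^{-1}}}\ge\log\frac{1+3\tau}{1+\tau}\ge\frac{2\tau}{1+3\tau}\ge\frac\tau2.\qquad∎$$

**Proof of Proposition 3.** For $x\ne0$, the map
$$H\mapsto1/\|x\|^2_{H^{-1}}=\min\{v^\top Hv:x^\top v=1\}$$
is concave. A local pull $x$ at node $i$ therefore satisfies
$$\frac1{6\tau}>\frac1{\|x\|^2_{H_i^{-1}}}\ge\sum_U\frac{w(U)}{\|x\|^2_{H_i(U)^{-1}}}\ge\frac{w\{U:\ x\text{ does not surprise }U\}}{3\tau}.$$
So every local pull surprises at least half of the weight.

Consider a round with $n$ local pulls, of which $m(U)\le N$ surprise $U$. Then $\sum_Uw(U)m(U)\ge n/2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, step 3 multiplies the total weight by at most $e^{-n/(4N)}$. Within a phase, step 1 can only reduce it further.

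The total weight starts at $|\mathcal U_k|\le e^{hkL}$. Some candidate has positive weight after the last round of the phase, and by Lemma 2 that weight is at least $e^{-2kL/\tau}$. Comparing the two proves the claim. ∎

**Lemma 3.** Let $X_i=W_i-\alpha I$, and let $n_i$ be the number of earlier local pulls of node $i$. In phase $k$,
$$\operatorname{tr}(H_i^{-1}X_i)\le k+\tau n_i.$$

*Proof.* The map $H\mapsto\operatorname{tr}(H^{-1}X)$ is convex, so it suffices to treat a single $H(U)$. By (5), $\operatorname{tr}(F^{-1}X)\le\tau n_i$.

By (4), the matrix $X^{1/2}(H(U)^{-1}-F^{-1})X^{1/2}$ is positive semidefinite with rank at most $k$. It is at most $I$, because $X\preceq H(U)$. Its trace is therefore at most $k$. ∎

**Proof of Theorem 1.** By (I1), Proposition 2 applies to each level $\ell$. Call its event $\mathcal E_\ell$. The probability that some $\mathcal E_\ell$ fails is at most $14L(d+1)Te^{-4L}\le1/(NT)$, so failures contribute at most 2 to the regret. Also, $4NT\varepsilon_{\Lambda+1}\le2$. Lemma 1 gives
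$$R(T)\le4+4\sum_{\ell\le\Lambda}\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\Big(\varepsilon_\ell\cdot\#\{\text{plays of level }\ell\}+\sum_{\text{deferrals}}e_\ell^2/\varepsilon_\ell\Big)\Big].\tag{6}$$
Fix a level. On $\mathcal E_\ell$, its size never exceeds $k^*$, by Proposition 2(a).

*Probes.* Each probe multiplies $\det V_i$ by more than $1+\kappa\tau$, and $\log\det V_i$ grows by at most $dL$. A node thus makes at most $dL(1+1/(\kappa\tau))$ probes. Their total contribution is at most
$$NdL\big(1+\sqrt T/\kappa\big).\tag{7}$$

*Local pulls.* The sizes in $\mathcal K$ up to $k^*$ sum to at most $3k^*$. By Proposition 3, the number of local pulls is at most $\bar n=12Nk^*L(h+2/\tau)$. They contribute
$$\varepsilon\bar n\le24Nk^*L(h+\sqrt T).\tag{8}$$

*Deferrals.* Rule (b) did not apply, so the error satisfies $e^2\le6\tau\|\hat\theta_i-\theta_i\|^2_{H_i}$. Let $\xi_i=\sum\eta x$ over the earlier local pulls of node $i$. Then
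$$H_i(\hat\theta_i-\theta_i)=\kappa\sum_Uw(U)Q_i(U)(c_U-\theta_i)-\alpha\theta_i+\xi_i.$$
We have $H_i\succeq\kappa\sum_Uw(U)Q_i(U)+\alpha I$. Applying Cauchy–Schwarz to the first two terms together gives
$$\|\hat\theta_i-\theta_i\|^2_{H_i}\le2\kappa\sum_Uw(U)\|\theta_i-c_U\|^2_{Q_i(U)}+2\alpha\|\theta_i\|^2+2\|\xi_i\|^2_{H_i^{-1}}.$$

Sum this over all nodes in one round. The weights are the same at every node and are supported on accepted candidates. By Proposition 2(b), the first two terms total at most $C\kappa\beta^*$.

For the last term, condition on $\mathcal G_\ell$ and the probe noises of the level, which determine $\mathcal E_\ell$. By (I2), the conditional mean of $\|\xi_i\|^2_{H_i^{-1}}$ is $\operatorname{tr}(H_i^{-1}X_i)$. By Lemma 3, these traces total at most $Nk^*+\tau\bar n$.

Since $T\tau/\varepsilon=\sqrt T$, the deferrals of all rounds contribute at most
$$C\big(\kappa\beta^*\sqrt T+Nk^*\sqrt T+\varepsilon\bar n\big).\tag{9}$$

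Insert (7)–(9) into (6). Using $\Lambda\le2L$ and $\beta^*\le CL(d+hk^*+k^*\sqrt{hN})$ proves (1).

For the coordinate family, take $h=1$, $\kappa=\sqrt N$ and $k^*\le\min(2d_s,d)$. Then (1) is at most $CL^2(d\sqrt{NT}+Nd_s\sqrt T+Nd)$. Substituting $d=d_c+d_s$ gives the first claim. ∎

**Proof of Corollary 1.** Let $\delta=(8NdT)^{-1/2}$. By the volume bound, the $d\times k$ matrices with orthonormal columns contain a $\delta$-net in operator norm of size at most $(3/\delta)^{dk}$. Let $\mathcal U_k$ consist of the column spans of this net, so that $h=2d$ is valid.

Let $k^*\le2r$ be the least size in $\mathcal K$ that is at least $r$. The vectors $\theta_i-\theta_1$ lie in a $k^*$-dimensional subspace and have norm at most $2\sqrt d$. They are therefore within $2\sqrt d\,\delta=(2NT)^{-1/2}$ of a common member of $\mathcal U_{k^*}$. So the instance is realizable at $k^*$.

As $N\ge d$, we have $d+hk^*+k^*\sqrt{hN}\le Cr\sqrt{Nd}$. Apply (1) with $\kappa=(Nd)^{1/4}/\sqrt r$ if $r$ is known, and with $\kappa=\sqrt{N/d}$ otherwise. Both choices are at least 1. ∎

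## Appendix C. Supporting Results for NetSplit-K

**Proof of Theorem 2.** Fix a level $\ell$ and a phase $k\le k^*$. Condition on $\mathcal G_\ell$ and on the history of the level when the phase starts. If the phase were continued to round $T$, its probe actions would be independent of their noises. So Proposition 2 applies to it.

In particular, the probability that some level leaves phase $k^*$ is at most $1/(NT)$. It suffices to bound the cost of the phases $k\le k^*$.

The network regret in one round is at most $2N$. By Lemma 1, we may therefore charge the level $4\varepsilon$ for each probe, and $\min\{2N,4\sum_ie_i^2/\varepsilon\}$ in each round for the errors $e_i$ of its deferring nodes. Put $p=d+Nk$. The expected charge for probes is at most $4\varepsilon qNT\le4\sqrt{KNTp}$.

*Prediction error.* Let $I_t$ be the set of nodes that reach the level in round $t$. For $i\in I_t$, let $e_i(\vartheta)\le2$ be the largest error of the clipped prediction from $\vartheta$ on that node's set. Let $w_t$ be the law in step 2, and define
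$$s_t=\mathbb E_{\vartheta\sim w_t}\min\Big\{1,\frac qK\sum_{i\in I_t}e_i(\vartheta)^2\Big\}.$$
If $q=1$, no node defers. Otherwise $K/(q\varepsilon)=\sqrt{KNT/p}$. In both cases, the conditional expected charge for deferrals in round $t$ is at most
$$\big(2N+4\sqrt{KNT/p}\big)s_t.\tag{10}$$

*A supermartingale.* Let $\theta=(\theta_i)_i$, and let $S_t$ be the function $S$ at the start of round $t$. Put
$$Z_t=\int e^{-(S_t(\vartheta)-S_t(\theta))/4}\,\pi_k(d\vartheta).$$
A probe with $x^\top(\vartheta_i-\theta_i)=u$ multiplies the integrand by $e^{-(u^2-2u\eta)/4}$, which has mean $e^{-u^2/8}$. Each action is probed with probability at least $q/K$. The expected factor from node $i\in I_t$ is thus at most
$$1-\frac qK\big(1-e^{-e_i(\vartheta)^2/8}\big)\le\exp\Big(-\frac{q\,e_i(\vartheta)^2}{16K}\Big).$$
These factors are independent across nodes, and $e^{-v/16}\le1-\min(1,v)/32$ for $v\ge0$. Hence the conditional mean of $Z_{t+1}$ is at most $Z_te^{-s_t/32}$.

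Since $Z$ starts the phase at 1, Ville's inequality shows that, with probability at least $1-e^{-4L}$,
$$\sum_{t'<t}s_{t'}\le32\big(\log(1/Z_t)+4L\big)\quad\text{for all }t.\tag{11}$$
Here and below, sums run over rounds of the phase.

*Bounding $Z_t$ from below.* On the event of Proposition 2, some $U\in\mathcal U_k$ is accepted in each round of the phase. This includes the first round, because every candidate is accepted when there are no probes.

Up to a term that does not depend on $\vartheta$, the function $S_t(\vartheta)+\alpha\|\vartheta\|^2$ equals $\sum_i\|Y_i-V_i^{1/2}\vartheta_i\|^2$. Proposition 2(c) therefore gives
$$\min_{\vartheta\in\Theta_U}\big(S_t(\vartheta)+\alpha\|\vartheta\|^2\big)-S_t(\theta)=\|Y-P_UY\|^2-\|Y-\mu^*\|^2+\alpha\|\theta\|^2\le C\beta^*.$$
Keep only this $U$ in $Z_t$ and evaluate the Gaussian integral. Since $\dim\Theta_U\le p$ and $V_i\preceq2TI$,
$$Z_t\ge|\mathcal U_k|^{-1}(2T/\alpha)^{-p/2}e^{-C\beta^*}.$$

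Apply (11) at the last round of the phase, and add 1 for that round. The exceptional events have probability at most $1/T$, and $\sum_ts_t\le T$ always. Thus
$$\mathbb E\sum_ts_t\le CL\big(p+k^*\sqrt N\big).$$

Let $p^*=d+Nk^*$. Because $k^*\le d\le p$, we have $k^*\sqrt{N/p}\le\sqrt{p^*}$. By (10), the phase costs at most $CL(\sqrt{KNTp^*}+Np^*)$. There are $O(L)$ levels, each with $O(L)$ phases, and $p^*\le d_c+3Nd_s$. This proves the theorem. ∎

## Appendix D. Supporting Results for the Lower Bounds

**Proof of Proposition 1.** It suffices to prove each term separately. We use Theorem 24.2 of Lattimore and Szepesvári (2020), in the averaged form established by its proof. On the unit ball of $\mathbb R^p$ with $n\ge p/2$ rounds, every algorithm has regret $\Omega(p\sqrt n)$ on average over $\theta\in\{\pm\sqrt{p/(48n)}\}^p$.

Apply this on the shared coordinates with $n=NT$. A single agent can simulate the network, so the regret is $\Omega(d_c\sqrt{NT})$.

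Next apply it on the local coordinates with $n=T$, drawing parameters independently across nodes. Each node can simulate the others using private randomness, so the regret is $\Omega(Nd_s\sqrt T)$. In both cases, $T\ge d^2$ ensures Assumption 1.

For the third term, give the shared coordinates random values $\pm1$. In each round $t\le d_c$, offer every node $\{\pm e_j\}$, where $j$ is the $t$-th shared coordinate. The expected regret is $Nd_c$.

For two actions, offer $\{\pm e_j\}$ for $\lfloor T/d_c\rfloor$ rounds for each shared coordinate $j$. Give that coordinate a random value $\pm n^{-1/2}$, where $n=N\lfloor T/d_c\rfloor$. Even with all $n$ observations, its sign is guessed wrongly with probability at least $\mathbb P(\mathcal N(0,1)>1)$. Each coordinate therefore costs $\Omega(\sqrt n)$, for a total of $\Omega(\sqrt{d_cNT})$. The same argument with $n=\lfloor T/d_s\rfloor$ and independent signs at each node gives $\Omega(N\sqrt{d_sT})$. ∎

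**Proof of Theorem 3.** Set
$$m=\lceil N^{1/3}\rceil,\qquad a=\frac1{16m},\qquad b=\Big\lceil\frac T{md}\Big\rceil,\qquad\Delta=\frac a{\sqrt b}.$$
Since $b\le2T/(md)$ and $m\le2N^{1/3}$, we have $\Delta\ge N^{-1/6}\sqrt{d/T}/32$.

*Instances.* Under $\mathbb P_j$, for $j\in[d]$, let $\theta_i=\sigma_i\Delta e_j$ with independent uniform signs $\sigma_i$. Under $\mathbb P_0$, let every $\theta_i=0$.

Node $i$ is offered $0$ and the actions $\pm e_l$ for every coordinate $l$ that is still *alive* at $i$. Initially all are alive. The pulls of coordinate $l$ at node $i$ are grouped into consecutive blocks of length $b$. Multiply each reward by the sign of its action, let $y$ be the sum over a block, and put $\rho=\tanh(\Delta y)$. When the block ends, the coordinate stays alive with probability
$$\frac{1-|\rho|}{1+\sigma_i\rho}\quad\text{under }\mathbb P_l,\qquad\qquad1-|\rho|\quad\text{under every other law}.$$

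*Survival erases the sign.* Under $\mathbb P_j$, suppose $\sigma_i$ is uniform before a block of coordinate $j$. Given the rewards of that block, it equals $\sigma$ with probability $(1+\sigma\rho)/2$. The conditional probability that it equals $\sigma$ and the coordinate survives is then $(1-|\rho|)/2$.

So survival has conditional probability $1-|\rho|$, as under $\mathbb P_0$. After survival, $\sigma_i$ is again uniform. Up to the first removal, the blocks thus have the same law as if each used a fresh sign.

*Information.* The density of such a block relative to $\mathbb P_0$ is $e^{-a^2/2}\cosh(\Delta y)$. Under $\mathbb P_0$, we have $\Delta y\sim\mathcal N(0,a^2)$. Using $\log\cosh u\ge u^2/2-u^4/12$, the divergence per block is
$$a^2/2-\mathbb E_0\log\cosh(\Delta y)\le a^4/4.$$

A node opens at most $T/b+d\le2md$ blocks. Add to the transcript each whole block and its survival outcome at the moment the block is opened. The chain rule and data processing give
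$$\frac1d\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac1d\cdot2Nmd\cdot\frac{a^4}4\le2^{-17}$$
for the laws of the observed transcript. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $2^{-9}$.

*Regret.* Let $F_j$ be the fraction of pairs $(i,t)$ at which $j$ is alive but is not pulled. Under $\mathbb P_j$, the regret is at least $NT\Delta F_j$.

Under $\mathbb P_0$, an opened block carries a removal with probability $\mathbb E_0|\rho|\le a$. A node therefore loses at most $2mda=d/8$ coordinates in expectation. It pulls at most one coordinate per round. Hence
$$\frac1d\sum_j\mathbb E_jF_j\ge1-\frac18-\frac1d-2^{-9}>\frac13.$$
Some choice of $j$ and of the signs thus gives regret at least $NT\Delta/3\ge N^{5/6}\sqrt{dT}/96$. ∎
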